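# Short Proofs for Normal Rounding of Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas and Ye analyzed the rounding of a semidefinite relaxation by the signs of a multivariate normal vector. We give a short, self-contained proof of their theorems on this method: (a) an expected ratio of 0.878 for max-cut and $s-t$ max-cut with nonnegative weights, with $n/2$ nodes on each side in expectation, (b) the same ratio and feasibility with probability above 0.912 for $s-u-v$ max-cut, (c) an expected ratio of $2/\pi$ for positive semidefinite objectives, and (d) bounds on the violation of homogeneous linear constraints. Expectations include infeasible outcomes, as in their paper. A single two-sided inequality gives all the 0.878 ratios and all the violation bounds. It also lowers their bound on the normalized root mean square violation of a general homogeneous constraint from $0.6028\ldots$ to $0.3493$, where no constant below $1/3$ is possible.

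**Key words.** Semidefinite relaxation, randomized rounding, constrained max-cut, boolean quadratic optimization

## 1 Introduction

Let $Q$ be a symmetric $n\times n$ matrix and let $a_1,\ldots,a_m\in\mathbb R^n$ be nonzero. This paper concerns the problem

$$
\text{(QP)}\qquad
\begin{aligned}
\text{Maximize}\quad & x'Qx\\
\text{subject to}\quad & |a_i'x|=b_i,\quad i=1,\ldots,m,\\
& x\in\{-1,1\}^n.
\end{aligned}
$$

We call (QP) a *cut problem* if $x'Qx=\frac14\sum_{i,j}c_{ij}(x_i-x_j)^2$ with all $c_{ij}\ge0$. On sign vectors this objective equals $\frac12\sum_{i,j}c_{ij}(1-x_ix_j)$. The case $m=0$ is max-cut. Four other cases have one constraint each:

- (ST$^-$) and (ST$^+$), the $s-t$ max-cut problems, require $x_s+x_t=0$ and $|x_s+x_t|=2$, respectively.
- (SUV), the $s-u-v$ max-cut problem, requires $|x_s+x_u+x_v|=1$.
- (GB), maximum bisection, requires $e'x=0$, where $e=(1,\ldots,1)'$.

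Goemans and Williamson [5] introduced hyperplane rounding and proved the ratio 0.878. Frieze and Jerrum [4] used the same estimate to control the imbalance of a cut. Nesterov [7] obtained the ratio $2/\pi$ for $Q\succeq0$ from the arcsine series. That ratio also follows from a projection argument of Rietz [8], as explained by Alon and Naor [1]. The constant 0.912 arises as well for not-all-equal clauses of size three; see Zwick [10], and Brakensiek, Huang, Potechin and Zwick [3] for the extremal triples under more general rounding rules.

The main result of Bertsimas and Ye [2] is a list of guarantees for one rounding method applied to these problems, stated as their Theorems 1–5. We prove the whole list, using no result from the papers above. The simplifications are the following.

1. **The violation bound needs no argument of its own.** In [2], general homogeneous constraints are handled by a matrix inequality, proved from the arcsine series and Schur products. Bisection needs a second lemma, restricted to nonnegative coefficients. We read the Goemans–Williamson inequality as an entrywise approximation of one covariance matrix by a multiple of another (Proposition 2). Both bounds then follow from one line, for coefficients of any sign, and the general bound improves.

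2. **The bound 0.912 needs no cases and no optimization.** The proof in [2] quotes a trivariate orthant formula, distinguishes sign patterns, and states two constrained maxima without deriving them. We observe that the pairwise averages of the three relevant angles all lie where the cosine is convex. One application of Jensen's inequality then suffices (Lemma 2).

3. **The constant 0.878 needs no numerical minimization.** The verification in [5] splits the range of angles and takes a tangent at $2.331122$, an approximate root of a transcendental equation. We use one Taylor estimate at $3\pi/4$, valid on the whole range (Lemma 1). Its only numerical inputs are $\pi$ and $\sqrt2$.

The other ingredients are known. Proposition 1 is Sheppard's formula [9], with the planar proof of [5]. The reflection $\theta\mapsto\pi-\theta$ is used in [5] for negative weights, and item 1 extends the argument of [4] to signed coefficients. Counting the separated pairs of a triple is standard in set splitting [6], and averaging two angles is a familiar device for trigonometric inequalities. The proof of the ratio $2/\pi$ is that of [8, 1].

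We have not shortened the angle formula or the $2/\pi$ argument, which already take only a few lines. For the $s-t$ theorems taken alone, the gain over [5] is therefore limited to item 3. We know of no earlier source for the arguments in items 1–3, although steps this elementary may have been noticed before.

## 2 The semidefinite relaxation

Write $\langle Q,X\rangle=\operatorname{trace}(QX)$. Replacing $xx'$ by a positive semidefinite matrix gives

$$
\text{(SDP)}\qquad
\begin{aligned}
Z_{SD}=\text{Maximize}\quad & \langle Q,X\rangle\\
\text{subject to}\quad & a_i'Xa_i=b_i^2,\quad i=1,\ldots,m,\\
& X_{jj}=1,\quad j=1,\ldots,n,\qquad X\succeq0.
\end{aligned}
$$

We assume that (SDP) is feasible. Its feasible set is compact, and from now on $X$ denotes any optimal solution. If $x$ is feasible for (QP), then $xx'$ is feasible for (SDP) with the same value. Hence $Z_{SD}$ is an upper bound on the optimum of (QP).

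For a cut problem, $Z_{SD}=\frac12\sum_{i,j}c_{ij}(1-X_{ij})$. The constraints of (ST$^-$), (ST$^+$), (SUV) and (GB) become, in that order,

$$
X_{st}=-1,\qquad X_{st}=1,\qquad X_{su}+X_{sv}+X_{uv}=-1,\qquad e'Xe=0.
$$

## 3 Rounding by the signs of a normal vector

**Heuristic H1** [2].

1. Draw a normal vector $g$ with mean $0$ and covariance matrix $X$.
2. Set $\hat x_j=1$ if $g_j\ge0$, and $\hat x_j=-1$ otherwise.

The output has the same distribution as hyperplane rounding. Throughout, we write

$$
Z_H=\hat x'Q\hat x,\qquad C=\mathrm E[\hat x\hat x'],\qquad \theta_{ij}=\arccos X_{ij}\in[0,\pi],\qquad \alpha=0.878.
$$

**Proposition 1** *We have $\mathrm E[\hat x]=0$, and $\Pr(\hat x_i\ne\hat x_j)=\theta_{ij}/\pi$ for all $i,j$.*

**Proof.** Each $g_j$ is standard normal, so $\mathrm E[\hat x_j]=0$. Let $(R\cos\phi,R\sin\phi)$ be a standard normal vector in the plane, so that $\phi$ is uniform on the circle. Its projections $R\cos\phi$ and $R\cos(\phi-\theta_{ij})$ have variance 1 and covariance $\cos\theta_{ij}$, and hence the joint law of $g_i,g_j$. They are positive on two half circles of values of $\phi$, offset by $\theta_{ij}$. Their signs therefore differ on arcs of total length $2\theta_{ij}$, out of $2\pi$. ■

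**Lemma 1** *For $0\le\theta\le\pi$, we have $2\theta/\pi\ge\alpha(1-\cos\theta)$.*

**Proof.** Both sides vanish at $0$. On $(0,\pi]$ let $L(\theta)=\log\dfrac{2\theta}{\pi(1-\cos\theta)}$. Since $\theta^2\ge2(1-\cos\theta)$,

$$
L'(\theta)=\frac1\theta-\cot\frac\theta2,\qquad
L''(\theta)=\frac1{1-\cos\theta}-\frac1{\theta^2}\ge\frac1{2(1-\cos\theta)}\ge\frac14 .
$$

Put $h=\theta-\frac{3\pi}4$ and $d=L'(\frac{3\pi}4)=\frac4{3\pi}-(\sqrt2-1)$, so that $0<d<0.011$. Taylor's theorem gives $L(\theta)-L(\frac{3\pi}4)\ge dh+h^2/8\ge-2d^2$. Thus

$$
\exp L(\theta)\ge\frac3{2+\sqrt2}\,(1-2d^2)>0.8786\cdot0.9997>0.878.\qquad ■
$$

**Proposition 2** *For all $i,j$, including $i=j$,*

$$
|C_{ij}-\alpha X_{ij}|\le1-\alpha. \tag{1}
$$

**Proof.** By Proposition 1, $C_{ij}-\alpha X_{ij}=D(\theta_{ij})$, where $D(\theta)=1-2\theta/\pi-\alpha\cos\theta$. Lemma 1 says that $D\le1-\alpha$ on $[0,\pi]$. Since $D(\pi-\theta)=-D(\theta)$, also $-D\le1-\alpha$. ■

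### 3.1 Max-cut and $s-t$ max-cut

**Theorem 1** ([2, Theorems 1 and 2]) *For every cut problem, H1 puts $n/2$ nodes on each side in expectation, and*

$$
\mathrm E[Z_H]\ge0.878\,Z_{SD}.
$$

*For (ST$^-$) and (ST$^+$), its output is feasible with probability 1.*

**Proof.** The first claim follows from $\mathrm E[\hat x]=0$. By (1), $1-C_{ij}\ge\alpha(1-X_{ij})$. Multiplying by $c_{ij}/2\ge0$ and summing gives the ratio. Finally, $\theta_{st}=\pi$ for (ST$^-$) and $\theta_{st}=0$ for (ST$^+$). By Proposition 1, $s$ and $t$ are separated with probability 1 and 0, respectively. ■

### 3.2 Splitting three given nodes

**Lemma 2** *If $\beta_1,\beta_2,\beta_3\in[0,\pi]$ and $\cos\beta_1+\cos\beta_2+\cos\beta_3=-1$, then*

$$
\beta_1+\beta_2+\beta_3\ge3\arccos(-1/3).
$$

**Proof.** For $\{i,j,k\}=\{1,2,3\}$ put $\mu_k=(\beta_i+\beta_j)/2$. We have $\cos\beta_i+\cos\beta_j=-1-\cos\beta_k\le0$, so $\beta_i\ge\pi-\beta_j$. Thus every $\mu_k$ lies in $[\pi/2,\pi]$, where the cosine is nonpositive and convex. Nonpositivity gives

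$$
\frac{\cos\beta_i+\cos\beta_j}2=\cos\mu_k\,\cos\frac{\beta_i-\beta_j}2\ge\cos\mu_k .
$$

Summing over $k$ and using convexity,

$$
-1\ge\cos\mu_1+\cos\mu_2+\cos\mu_3\ge3\cos\frac{\beta_1+\beta_2+\beta_3}3 .
$$

The claim follows because the cosine decreases on $[0,\pi]$. ■

**Theorem 2** ([2, Theorem 3 and Corollary 1]) *For (SUV), the output of H1 satisfies*

$$
\begin{array}{ll}
\textbf{(a)} & \Pr(|\hat x_s+\hat x_u+\hat x_v|=1)\ge\frac34+\frac3{2\pi}\arcsin\frac13>0.912,\\[4pt]
\textbf{(b)} & \mathrm E[Z_H]\ge0.878\,Z_{SD}.
\end{array}
$$

**Proof.** A feasible output separates exactly two of the three pairs in $\{s,u,v\}$, and an infeasible output separates none. So the probability of feasibility is half the expected number of separated pairs. By Proposition 1 and Lemma 2, this is

$$
\frac{\theta_{su}+\theta_{sv}+\theta_{uv}}{2\pi}\ge\frac3{2\pi}\arccos\Big(-\frac13\Big)=\frac34+\frac3{2\pi}\arcsin\frac13 .
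$$

Since $\arcsin t\ge t+t^3/6$ on $[0,1]$, the right side is at least $\frac34+\frac{55}{108\pi}>0.912$. Part (b) is contained in Theorem 1. ■

### 3.3 Quadratic objectives with homogeneous constraints

Let $\|\cdot\|$ be the Euclidean norm and let $\|a\|_1=\sum_j|a_j|$.

**Theorem 3** (strengthening [2, Theorem 4]) *Suppose that $b_1=\cdots=b_m=0$, and let $a$ be any one of the constraint vectors. The output of H1 satisfies*

$$
\begin{array}{ll}
\textbf{(a)} & \mathrm E[a'\hat x]=0,\\[4pt]
\textbf{(b)} & \dfrac{\sqrt{\mathrm E[(a'\hat x)^2]}}{\|a\|\,\|\hat x\|}\le\sqrt{0.122}<0.3493<\sqrt{\dfrac{\pi-2}{\pi}},\\[12pt]
\textbf{(c)} & \mathrm E[Z_H]\ge\dfrac2\pi Z_{SD},\quad\text{provided that } Q\succeq0.
\end{array}
$$

**Proof.** Part (a) follows from $\mathrm E[\hat x]=0$. For (b), use $a'Xa=0$, then (1), then Cauchy–Schwarz with $\|\hat x\|^2=n$:

$$
\mathrm E[(a'\hat x)^2]=a'(C-\alpha X)a\le(1-\alpha)\|a\|_1^2\le0.122\,\|a\|^2\|\hat x\|^2 .
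$$

For (c) we follow Rietz. Let $\kappa=\mathrm E|g_1|=\sqrt{2/\pi}$. The variables $g_j-X_{ij}g_i$ and $g_i$ are centered, jointly normal and uncorrelated, hence independent. So $\mathrm E[\hat x_ig_j]=X_{ij}\mathrm E[\hat x_ig_i]=\kappa X_{ij}$. As $Q\succeq0$,

$$
0\le\mathrm E[(\hat x-\kappa g)'Q(\hat x-\kappa g)]
=\mathrm E[Z_H]-2\kappa^2Z_{SD}+\kappa^2Z_{SD}
=\mathrm E[Z_H]-\frac2\pi Z_{SD}.\qquad ■
$$

**Remark.** The constant in (b) cannot be lowered below $1/3$. Take $n=6$ and the single constraint $e'x=0$. Let $X$ be the Gram matrix of three planar unit vectors with sum zero, each listed twice, and let $Q=X$. Then $X$ is feasible and $X^2=3X$, so $Q\preceq3I$. Every feasible $Y$ therefore has $\langle Q,Y\rangle\le18=\langle Q,X\rangle$, and $X$ is optimal. The three normal variables that make up $g$ sum to zero, so almost surely their signs are not all equal. Hence $|e'\hat x|=2=\frac13\|e\|\|\hat x\|$.

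### 3.4 Maximum bisection

**Theorem 4** ([2, Theorem 5]) *For (GB), the output of H1 satisfies*

$$
\textbf{(a)}\ \ \mathrm E[e'\hat x]=0,\qquad
\textbf{(b)}\ \ \frac{\sqrt{\mathrm E[(e'\hat x)^2]}}n\le0.3493,\qquad
\textbf{(c)}\ \ \mathrm E[Z_H]\ge0.878\,Z_{SD}.
$$

**Proof.** Parts (a) and (b) are Theorem 3 with $a=e$. Part (c) is contained in Theorem 1. ■

This completes the proof of Theorems 1–5 of [2].

## 4 A remark on rounding by order statistics

The remaining theorem of [2] does not involve the relaxation. For $n=2k$, Heuristic H2 gives the nodes independent uniform labels and separates the $k$ smallest labels from the $k$ largest. (The median goes to the lower half, as in the proof in [2].) Let $Z_{GB}$ be the optimum of (GB).

**Theorem 5** *For (GB) with $n=2k$, the value $Z_H$ of the bisection produced by H2 satisfies*

$$
\mathrm E[Z_H]=\frac k{2k-1}\sum_{i\ne j}c_{ij}\ge\frac k{2k-1}Z_{GB}.
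$$

**Proof.** Exactly $k$ of the $2k-1$ nodes other than $i$ lie opposite $i$. By symmetry, each does so with probability $k/(2k-1)$. This gives the equality, and $c_{ij}\ge0$ gives the inequality. ■

Theorem 6 of [2] has the factor $(k-1)/(2k-1)$ instead, because its calculation omits the outcomes in which one of the two nodes carries the median label. Its equality should be corrected as above, and its approximation guarantee follows. We do not address the conjecture of [2] on cutting a correlated normal vector at its median.
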